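# Minimax subsampling for Cox models under large-scale length-biased right-censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling methods for survival data fix a weighted estimator and then tune the sampling probabilities. With $r$ out of $n$ records, their error is of order $r^{-1/2}$. This paper determines what is possible when both the selection rule and the estimator are free. We consider the Cox model with length-biased right-censored data, bounded covariates, and an unspecified baseline hazard satisfying a von Mises tail condition. Over all adaptive schemes that select $r$ records and know the file size only approximately, the local asymptotic minimax risk is $\kappa^2/\{r\log^2(n/r)\}$. The constant $\kappa$ solves an explicit convex problem and does not depend on the censoring distribution. A one-pass quota sampling algorithm attains the bound, is asymptotically normal, and uses no follow-up data. Revealing the exact file size and all covariates leaves the rate unchanged and reduces $\kappa$ by at most a factor of two. Consequently, A- and L-optimal weighted subsampling has asymptotic efficiency zero. No logarithmic gain is possible in an incident cohort with bounded follow-up.

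## 1. Introduction

The proportional hazards model (Cox, 1972) is the usual tool for relating a time to an event to covariates. Registries and electronic health records now supply very large survival files, and an analyst often extracts a small part of such a file and works only with that part.

Many of these files are prevalent cohorts, in which a subject enters only if still alive at the time of recruitment. When onsets occur at a constant rate, the observed durations are length-biased (Vardi, 1989). Qin and Shen (2010) gave weighted estimating equations for the Cox model with such data. Prevalent samples are also known to be informative without any follow-up (Keiding et al., 2012; Chan, 2013; McLain et al., 2014).

Most work on choosing the subsample follows Wang et al. (2018), who minimized the variance of an inverse probability weighted estimator over the sampling probabilities. Qiao et al. (2024), Zhang et al. (2024) and Han et al. (2026) did this for Cox models with right censoring. Feng et al. (2026), the starting point of the present paper, did it for length-biased data. Fithian and Hastie (2014) and Wang and Kim (2022) improved on weighting in parametric models by using the likelihood of the sampled data. In all of this work the gain is a constant factor in an error of order $r^{-1/2}$.

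Faster rates have been obtained by other means. Wang et al. (2019) select extreme covariates in linear regression, which changes the rate when the covariates are unbounded. Su and Wang (2025) supplement the subsample with moments computed on the whole file. Neither result says how accurate an estimator based on $r$ selected survival records can be.

In this paper we answer that question for length-biased data. The optimal error is of order $1/\{\sqrt r\log(n/r)\}$, even with bounded covariates. We identify the constant and attain it without knowledge of the coefficients, the baseline hazard, or the covariate and censoring distributions. The lower bound treats the score of the selected data as a conditional expectation of the full score. Barnes et al. (2020) used this device under communication constraints, and showed that the tail of the score governs the available information.

Section 2 defines the model and the class of schemes, and presents the lower bound and the algorithm. Section 3 evaluates the constant and makes efficiency comparisons. Section 4 concludes, and the Appendix contains the proofs.

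## 2. Data and models

### 2.1. Length-biased right-censored data

Let $A$ be the time from onset to recruitment, $V$ the residual lifetime, and $C\in[0,\infty]$ the residual censoring time. A record is $Z=(A,Y,\delta,X)$, where $Y=A+\min(V,C)$, $\delta=I(V\le C)$ and $X\in\mathbb R^p$. The population hazard is $\lambda(t)\theta(x)$, with $\theta(x)=\exp(\beta^\top x)$. Put $\Lambda(t)=\int_0^t\lambda$ and $\mu(x)=\int_0^\infty e^{-\theta(x)\Lambda(t)}dt$.

In the cohort, $X$ has distribution $G$. Given $X=x$, the pair $(A,V)$ has density $\theta(x)\lambda(a+v)e^{-\theta(x)\Lambda(a+v)}/\mu(x)$, so that $A$ has density

$$p(a\mid x)=e^{-\theta(x)\Lambda(a)}/\mu(x).\tag{1}$$

Given $(A,X)$, the time $C$ is independent of $V$ and has an arbitrary fixed law. The cases $C=0$ and $C=\infty$ are allowed. The likelihood of a record given $X=x$ is proportional to

$$\{\theta(x)\lambda(y)\}^\delta e^{-\theta(x)\Lambda(y)}/\mu(x).\tag{2}$$

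The file holds $N$ independent records, and $n$ denotes its nominal size. The target is $H\beta$, for a given nonzero $d\times p$ matrix $H$. The choice $H=I_p$ gives the A-optimality criterion, a general $H$ gives an L-optimality criterion, and $d=1$ gives a single contrast. Vector norms are Euclidean, and throughout

$$L=\log(n/r).$$

### 2.2. Asymptotic properties and subsampling

Attach to record $i$ a sequence $\xi_i=(\xi_{i1},\xi_{i2},\dots)$ of independent uniform keys. A *scheme* has at most $r$ rounds. In round $t$ it chooses a measurable priority function $\chi_t$ with values in $(-\infty,\infty]$, using its earlier output and an independent random seed. It then receives the pair $(Z_i,\xi_i)$ that minimizes $\chi_t(Z_i,\xi_i)$. Ties are broken by $\xi_{i1}$, and nothing is received if all priorities are infinite. An estimator is any measurable function of the seed and the output.

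An *informed scheme* is in addition given $N$ and $X_1,\dots,X_N$. Its priorities may depend on $i$, and it is told the indices of the selected records.

The priority $-\log(\xi_{it})/\pi(Z_i)$ produces a draw with replacement with probabilities proportional to $\pi(Z_i)$ (Efraimidis and Spirakis, 2006). Here $\pi$ may depend on a pilot sample, and such draws may be mixed with uniform ones. Poisson sampling with at most $r$ selections, stratified sampling and selection of extreme values are also schemes. Informed schemes include every design computed from the covariate matrix.

**Remark 1.** A scheme is not given sums of outcome-dependent quantities over the whole file, such as the exact value of $\sum_i\pi(Z_i)$. Some restriction of this kind is needed for the question to concern subsampling. Whole-file sums can restore the rate $n^{-1/2}$ (Su and Wang, 2025), and a selector who knows the answer can encode it in the choice of subset (Barak-Pelleg and Berend, 2026).

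We work near a fixed but unknown point $(\beta_0,\lambda_0,G_0)$, with corresponding $\theta_0$ and $\Lambda_0$.

**Assumption 1.** The support $K$ of $G_0$ is compact and is not contained in a hyperplane.

**Assumption 2.** The function $\lambda_0$ is positive and continuous on $(0,\infty)$, integrable at zero, and continuously differentiable for large $t$. Moreover $(1/\lambda_0)'(t)\to\gamma$ as $t\to\infty$, where $0\le\gamma<\min_K\theta_0$.

**Assumption 3.** As $n\to\infty$, $L\to\infty$ and $r/L^k\to\infty$ for every fixed $k$.

Assumption 2 is the von Mises condition with extreme value index $\gamma$. Weibull, gamma, lognormal and Gompertz baselines satisfy it with $\gamma=0$. If $\gamma>\theta_0(x)$ then $\mu(x)=\infty$, so the upper bound on $\gamma$ is close to necessary for the model to exist. Assumption 3 covers $r=n^a$ for every $a\in(0,1)$, as well as $r=n/\log n$.

Fix $\varepsilon_n\to0$ with $\sqrt r\,\varepsilon_n\to\infty$. Let $\mathcal U_n$ be the set of $(\beta,\lambda,G,N)$ for which each of

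$$\|\beta-\beta_0\|,\qquad \sup|\log(\lambda/\lambda_0)|,\qquad \sup|\log(dG/dG_0)|,\qquad |\log(N/n)|$$

is at most $\varepsilon_n$. For a truncation level $M$, the minimax risk is

$$\mathcal R_n(M)=\inf\ \sup_{\mathcal U_n}E\min\{M,\ rL^2\|\hat\psi-H\beta\|^2\},$$

where the infimum is over all schemes and estimators $\hat\psi$. Define $\mathcal R_n^+(M)$ in the same way for informed schemes, with $N=n$.

The scaling comes from (1). The logarithm of the probability of a cell can be estimated from $r$ of its records with error $r^{-1/2}$. This logarithm contains the term $\theta(x)\Lambda(a)$, and cells with $\Lambda(a)$ of order $L$ still hold $r$ records. More precisely, put $\rho(x)=\theta_0(x)-\gamma$. A cell near $x$ with $\Lambda_0(a)\approx sL$ has probability about $(r/n)^{s\rho(x)}$, so the usable region is

$$D=\{(x,s):x\in K,\ 0\le s\le1/\rho(x)\}.$$

Consider functions

$$\varphi(x,s)=\theta_0(x)\{sB^\top x+\eta(s)+g(x)\},\tag{3}$$

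where $B$ is a $p\times d$ matrix and $\eta:[0,\infty)\to\mathbb R^d$ and $g:K\to\mathbb R^d$ are continuous. Call $\varphi$ *admissible* if $\|\varphi\|\le1$ on $D$, and define

$$\kappa=\sup\{\operatorname{tr}(HB):\varphi\text{ is admissible}\}.\tag{4}$$

The first theorem expresses $\kappa$ as the value of a design problem, in the manner of Elfving (1952).

**Theorem 1.** *Under Assumptions 1–2, $0<\kappa<\infty$ and*

$$\kappa=\min_m\int_D\frac{d|m|}{\theta_0(x)}.\tag{5}$$

*The minimum is over finite $\mathbb R^d$-valued measures $m$ on $D$ whose $x$-marginal and $s$-marginal both vanish and which satisfy $\int s\,m(dx,ds)\,x^\top=H$. Here $|m|$ is the variation measure.*

The next theorem bounds the risk of every scheme and every estimator.

**Theorem 2.** *Under Assumptions 1–3, for every censoring law,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)\ge\kappa^2,\qquad \lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R^+_n(M)\ge\kappa^2/4.$$

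To attain the bound we give each of many small cells a quota and note when it is filled. This is inverse sampling (Haldane, 1945). The logarithm of a filling time is centered with the digamma function, written $\ell(q)$, as in nearest neighbor entropy estimation (Kozachenko and Leonenko, 1987).

Put $h=r^{-3/10}$, $b=\lceil1/h\rceil$, $r_0=\lfloor r/L\rfloor$ and $r_1=r-r/\sqrt L$. Read $\xi_{i1}$ as an arrival time, and use $\xi_{i2}$ to assign each record to one of five equally likely subfiles. Step $t$ uses only subfile $t$.

**Algorithm 1. Quota subsampling.**

**Step 1.** Select the first $r_0$ arrivals. Let $F(t)=1/\{1+\exp(e^t)\}$, and let $(\hat\alpha,\hat\beta)$ minimize $\sum\{I(A_i>2)-F(\alpha+\beta^\top X_i)\}^2$. The sum is over the selected records with $A_i\in(1,1+h]\cup(2,2+h]$.

**Step 2.** Select the first $r_0$ arrivals, and call them anchors. Partition $\mathbb R^p$ into cubes $Q_j$ of side $1/L$, and each cube into strata
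$$Q_{jl}=\{x\in Q_j:lh\le\hat\beta^\top x<(l+1)h\}.$$
Discard strata with fewer than $\sqrt r$ anchors, and then cubes with fewer than $r_0/L^{p+1}$ remaining anchors. Among the remaining anchors in $Q_j$, let $\omega_{jl}$ be the fraction in $Q_{jl}$, let $\hat\theta_j$ be the mean of $e^{\hat\beta^\top X_i}$, and let $\bar x_j$ be the mean of $X_ie^{\hat\beta^\top X_i}/\hat\theta_j$.

**Step 3.** In order of arrival, select the successive running maxima $t_1<t_2<\cdots$ of $A$, at most $\lfloor L\rfloor$ of them. For $k\ge\sqrt L$, cut the window $I_k=(t_k,t_{k+1}]$ into $b$ bins of equal length.

The *cells* of a pair $(j,k)$ are the sets $\Delta=Q_{jl}\times(\text{a bin of }I_k)$. A *quota pass* with allocation $r_{jk}$ selects the first $q_\Delta=\lceil r_{jk}\omega_{jl}/b\rceil$ arrivals with $(X,A)\in\Delta$. If $\tau_\Delta$ is the arrival time of the last of them, the pass returns

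$$v_{jk}=\frac1{\hat\theta_j}\Big[\log|I_k|+\frac1b\sum_{\Delta}\omega_{jl}\{\log\tau_\Delta-\ell(q_\Delta)\}\Big],$$

where the sum is over the cells of the pair.

**Step 4.** Make a quota pass on all pairs with $r_{jk}=r^{9/10}$. Call a pair *available* if all its cells are filled by time $r^{-1/10}/2$, and write $v^0_{jk}$ for its result. Find vectors $m_{jk}\in\mathbb R^d$, indexed by the available pairs, that solve

$$\hat\kappa=\min\sum_{j,k}\frac{\|m_{jk}\|}{\hat\theta_j}\quad\text{subject to}\quad\sum_jm_{jk}=0,\quad\sum_km_{jk}=0,\quad\sum_{j,k}v^0_{jk}m_{jk}\bar x_j^\top=LH.\tag{6}$$

**Step 5.** Make a quota pass on the available pairs with $r_{jk}=r^{9/10}+r_1\|m_{jk}\|/(\hat\theta_j\hat\kappa)$, obtaining $v_{jk}$.

**Output.**

$$\tilde\psi=H\hat\beta+\frac1L\sum_{j,k}m_{jk}v_{jk},\qquad\hat\Sigma=r\sum_{j,k}\frac{m_{jk}m_{jk}^\top}{\hat\theta_j^2\,r_{jk}}.$$

If a step cannot be completed, output zero.

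The algorithm reads each record at most once and uses only $(A,X)$. The convex program (6) has at most $dL^{p+2}$ variables.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 is a scheme with at most $r$ rounds for all large $n$. Along every sequence $(\beta,\lambda,G,N)\in\mathcal U_n$, we have $\hat\kappa\to\kappa$ and $\operatorname{tr}\hat\Sigma\to\kappa^2$ in probability. The bounded Lipschitz distance between $N(0,\hat\Sigma)$ and the conditional law of $\sqrt rL(\tilde\psi-H\beta)$ given Steps 1–4 tends to zero in probability. In particular, when $d=1$,*

$$\sqrt r\,\log(n/r)\,(\tilde\psi-H\beta)/\hat\kappa\xrightarrow{d}N(0,1).$$

Thus standard errors are available from the subsample alone. Theorems 2 and 3 together give the main conclusion.

**Corollary 1.** *Under Assumptions 1–3,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)=\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_n(M)=\kappa^2.$$

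*The corresponding limits for $\mathcal R_n^+$ lie in $[\kappa^2/4,\kappa^2]$.*

**Remark 2.** For a given $H$, the constant depends only on $\beta_0$, $K$ and $\gamma$. The minimax risk is therefore the same, to first order, with complete follow-up as with none. By contrast, the optimal probabilities of Feng et al. (2026) vanish on every censored record before they are mixed with uniform probabilities.

## 3. Explicit constants and efficiency comparisons

The constant can be computed or closely bounded in several cases.

**Theorem 4.** *Let Assumptions 1–2 hold.*

*(a) If $K=\{0,1\}$ and $H=1$, then $\kappa=2(1+e^{-\beta_0})\{\max(1,e^{\beta_0})-\gamma\}$. For $\gamma=0$ this equals $2(1+e^{|\beta_0|})$.*

*(b) If $\beta_0=0$, then $\kappa=2(1-\gamma)\max\{\operatorname{tr}(HB):B^\top K\text{ lies in a ball of radius }1\}$.*

*(c) If $\gamma=0$, then $\kappa\ge2e\|H\beta_0\|$ for every $K$. If also $p=1$, $H=1$, and $K$ is an interval of length $|K|$ with $J=\lfloor|\beta_0||K|\rfloor\ge1$, then*

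$$2e|\beta_0|\le\kappa\le2e|\beta_0|\,\frac{1-e^{-J-1}}{1-e^{-J}}.$$

Part (c) gives a limit that holds for all covariate distributions. When $\gamma=0$, the minimax relative standard error of any nonzero coefficient is asymptotically at least

$$\frac{2e}{\sqrt r\,\log(n/r)}.$$

For one covariate ranging over an interval, this is sharp to within 3.4% once the hazard ratio across $K$ reaches $e^3$.

Any estimator with error of exact order $r^{-1/2}$ has efficiency $O(L^{-2})$ relative to Algorithm 1. This applies to the A- and L-optimal weighted estimators, whatever their variance constants.

The gain arises because a prevalent cohort contains very long durations however short the follow-up is. It has no counterpart in the usual incident cohort.

**Corollary 2.** *Suppose instead that the file holds $n$ independent right-censored records from an incident cohort, with bounded covariates and with conditionally independent censoring times bounded by a constant at which $\Lambda_0$ is finite. Then there are $M<\infty$ and $c>0$ such that, for all large $n$, every informed scheme and estimator satisfy $\sup_{\|\beta-\beta_0\|\le\varepsilon_n}E\min\{M,r\|\hat\psi-H\beta\|^2\}\ge c$.*

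## 4. Conclusion

We have determined the best accuracy obtainable from $r$ selected records in the length-biased Cox model. It improves on the rate of optimal weighted subsampling by the factor $\log(n/r)$, and quota sampling on the time since onset attains it with the exact constant.

The results are asymptotic in $\log(n/r)$. The tuning constants were chosen to simplify the proof, and no claim is made about performance at a particular sample size. The gain also relies on proportional hazards and stationarity holding far into the tail, whereas a weighted estimator approximates its full-data counterpart even under misspecification.

Three questions remain. First, when the exact file size is used, the minimax risk is determined here only within a factor of four. Second, subsample sizes bounded by a power of $\log n$ are excluded. Third, baselines with a finite endpoint are not covered.

## Appendix A. Proofs

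The letter $c$ denotes positive constants that may change from line to line, and $\rho_*=\min_K\rho>0$.

### Proof of Theorem 1

Let $s_0=\min_K1/\rho$. For $x,x'\in K$, the vector $s_0B^\top(x-x')$ is the alternating sum of $\varphi/\theta_0$ over the four points of $\{x,x'\}\times\{0,s_0\}$. Since $K-K$ spans $\mathbb R^p$, the restriction of $\varphi$ to $D$ determines $B$, and $\|B\|\le c\max_D\|\varphi\|$. Hence $\varphi\mapsto\operatorname{tr}(HB)$ is a bounded nonzero linear functional on a subspace of $C(D;\mathbb R^d)$. Its norm is $\kappa$.

By the Hahn–Banach and Riesz theorems, there is a measure $m$ with $\int d|m|/\theta_0=\kappa$ such that

$$\operatorname{tr}(HB)=\int\{sB^\top x+\eta(s)+g(x)\}^\top dm\quad\text{for all }B,\eta,g.\tag{7}$$

Identity (7) is equivalent to the constraints in (5). Conversely, every $m$ satisfying (7) has $\int d|m|/\theta_0\ge\operatorname{tr}(HB)$ for each admissible $\varphi$. ∎

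Theorem 2 requires two lemmas. The first describes the tail of the data.

**Lemma 1.** *The following hold uniformly over $\mathcal U_n$ and $x\in K$.*

*(i) For large $n$, $\mu(x)$ is bounded away from $0$ and $\infty$. As $\min(n,u)\to\infty$, the conditional density $f(u\mid x)$ of $\Lambda_0(A)$ satisfies $-\partial_u\log f=\rho(x)+o(1)$ almost everywhere, and $\log f=-\rho(x)u+o(u)$.*

*(ii) For each $\epsilon\in(0,1)$, all large $n$ and all $u\ge0$, $P\{\Lambda_0(Y)>u\mid x\}\le c_\epsilon e^{-(1-\epsilon)\rho(x)u}$.*

*(iii) For large $a$ and $a'$, $|\log\lambda_0(a)-\log\lambda_0(a')|\le c|\Lambda_0(a)-\Lambda_0(a')|$.*

*Proof.* Since $1/\lambda_0(t)=O(t)$, $\Lambda_0$ is unbounded. Let $\zeta=(\Lambda_0^{-1})'=1/(\lambda_0\circ\Lambda_0^{-1})$. At $u=\Lambda_0(t)$ we have $(\log\zeta)'(u)=(1/\lambda_0)'(t)\to\gamma$, which gives (iii).

By (1), $f(u\mid x)=\zeta(u)\exp\{-\theta(x)\Lambda(\Lambda_0^{-1}u)\}/\mu(x)$. The exponent has derivative $-\theta(x)\lambda/\lambda_0=-\theta_0(x)+O(\varepsilon_n)$, and (i) follows.

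Finally, $Y\le A+V$, and $A+V$ has density $t\theta\lambda(t)e^{-\theta\Lambda(t)}/\mu$. So $\Lambda_0(A+V)$ has density at most $c\Lambda_0^{-1}(u)\exp[-\{\theta_0(x)-c\varepsilon_n\}u]$. Since $\Lambda_0^{-1}(u)=\int_0^u\zeta\le e^{\gamma u+o(u)}$, (ii) follows. ∎

The second lemma shows that the unselected records contribute little information.

**Lemma 2.** *Let a scheme, whose priorities may depend on the index, act on finitely many independent items. Let $S_i$ be a centered square-integrable function of item $i$. Let $\mathcal F$ be generated by the seed, the output and the selected indices. Then*

$$E\Big\|E\Big(\sum_iS_i\Bigm|\mathcal F\Big)\Big\|^2\le E\sum_{i\text{ selected}}\|S_i\|^2+r\max_iE\|S_i\|^2.$$

*Proof.* Fix the seed, and regard the keys as part of each item. Fix also a possible sequence of selected indices, including any empty rounds. The values of those items determine all the priority functions. The sequence occurs exactly when those items satisfy a condition among themselves and every other item $i$ lies in a set $E_i$. This set consists of the values that would win no round, and it depends only on the selected items.

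By Fubini's theorem, the items are therefore conditionally independent given $\mathcal F$, and an unselected item has its original law conditioned on $E_i$. Put $S_i^*=E(S_i\mid\mathcal F)$. For $i\ne j$, conditional independence gives $E(S_i^{*\top}S_j^*)=E(S_i^\top S_j)=0$.

If $i$ is selected, $S_i^*=S_i$. Otherwise let $\sigma_i$ be the probability of $E_i$ under the law of item $i$. Since $S_i$ is centered, the Cauchy–Schwarz inequality applied to $S_i(1_{E_i}-\sigma_i)$ gives
$$\|S_i^*\|^2\le E\|S_i\|^2\,(1-\sigma_i)/\sigma_i.$$

Now run the scheme with item $i$ barred, and define $E_i^\circ$ and $\sigma_i^\circ$ from that run. They depend only on the other items. Item $i$ is unselected in the actual run if and only if it lies in $E_i^\circ$, and then the two runs agree. Hence

$$E\Big\{I(i\text{ unselected})\frac{1-\sigma_i}{\sigma_i}\Big\}\le E(1-\sigma_i^\circ)=P(i\text{ selected}).$$

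These probabilities sum to at most $r$. ∎

### Proof of Theorem 2

Take an admissible $\varphi$. Move $\eta(0)$ into $g$, approximate $\eta$ uniformly on $[0,1/\rho_*]$, and rescale slightly. We may thus assume that $\eta(0)=0$ and that $\eta$ has a continuous, compactly supported derivative, at an arbitrarily small cost in $\operatorname{tr}(HB)$.

*The submodel.* For $w\in\mathbb R^d$ with $\|w\|\le R$, set

$$\beta_w=\beta_0+\frac{Bw}{\sqrt rL},\qquad\Lambda_w=\Lambda_0+\frac{w^\top\eta(\Lambda_0/L)}{\sqrt r},\qquad\nu_w(dx)=e^{-\theta_0(x)w^\top g(x)/\sqrt r}G_0(dx),$$

and $G_w=\nu_w/\nu_w(K)$. Note that $\lambda_w/\lambda_0=1+O(r^{-1/2}L^{-1})$ uniformly.

Generate the file from $n^2$ independent slots. With probability $\nu_w(K)/n$ a slot holds a record from $(\beta_w,\lambda_w,G_w)$. Otherwise it is blank and has infinite priority. Then $N/n=1+O_P(r^{-1/2})$, so $(\beta_w,\lambda_w,G_w,N)\in\mathcal U_n$ with probability tending to one, uniformly in $w$. The loss is bounded, so it suffices to bound the Bayes risk in this model from below.

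*The information.* Let $S_i$ be the score of slot $i$ with respect to $w$, and write $s=\Lambda_0(y)/L$. Since $\|\eta(s)\|\le cs$,

$$\sqrt r\,\partial_w\{\theta_w(x)\Lambda_w(y)\}=\theta_0(x)\{sB^\top x+\eta(s)\}+O(s/L)=O(s).$$

By Lemma 1(ii), $\partial_w\log\mu_w(x)=-E_w[\partial_w\{\theta_w\Lambda_w(A)\}\mid x]=O(r^{-1/2}L^{-1})$. The same bound holds for $\partial_w\log\{\theta_w\lambda_w(y)\}$. By (2), a filled slot therefore has

$$\sqrt r\,S_i=-\varphi(x,s)+O\{(1+s)/L\}.\tag{8}$$

A blank slot has $\sqrt rS_i=O(1/n)$. Hence $rE\|S_i\|^2=O(1/n)$.

Fix $\epsilon>0$. At most $r$ records are selected. Bound the contribution of those with $s\rho(x)>1+\epsilon$ by the sum over all such records in the file. Since $EN\le cre^L$,

$$E\sum_{i\text{ selected}}\|S_i\|^2\le\sup_{s\rho(x)\le1+\epsilon}\|\varphi\|^2+o(1)+ce^LE\big[(1+s)^2I\{s\rho(X)>1+\epsilon\}\big],$$

where the last expectation is over one record. The last term tends to zero by Lemma 1(ii), applied with $\epsilon'$ such that $(1-\epsilon')(1+\epsilon)>1$. Put $S^*=E(\sum_iS_i\mid\mathcal F)$. Letting $\epsilon\to0$ and using Lemma 2, we obtain

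$$\limsup_{n}\sup_{\|w\|\le R}E_w\|S^*\|^2\le1.\tag{9}$$

*The van Trees argument* (Gill and Levit, 1995). Let $T$ be the projection of $\sqrt rL(\hat\psi-H\beta_0)$ on the centered ball of radius $R\|HB\|$, where $\|HB\|$ is the operator norm. For $M\ge4R^2\|HB\|^2$, the truncated loss is at least $\|T-HBw\|^2$. Take a smooth prior density $\varpi$ supported in $\{\|w\|\le R\}$ with $\int\|\nabla\varpi\|^2/\varpi=c_d/R^2$.

The statistic $T$ is bounded, and the exponential tails in Lemma 1 justify differentiating the full-data likelihood under the integral. Hence
$$\operatorname{div}_wE_wT=E_w\Big(T^\top\sum_iS_i\Big)=E_w(T^\top S^*).$$
Integration by parts gives

$$\int E_w\{(T-HBw)^\top(S^*+\nabla\log\varpi)\}\,\varpi\,dw=\operatorname{tr}(HB).$$

Since $E_wS^*=0$, the Cauchy–Schwarz inequality yields

$$\int E_w\|T-HBw\|^2\varpi\,dw\ge\frac{\{\operatorname{tr}(HB)\}^2}{\sup_wE_w\|S^*\|^2+c_d/R^2}.\tag{10}$$

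Let $n\to\infty$, then $R\to\infty$, and take the supremum over $\varphi$. This proves the first bound.

*Informed schemes.* Replace $(B,\eta,g)$ by $(B/2,\eta/2,0)$. The resulting function is $\{\varphi(x,s)-\varphi(x,0)\}/2$, which is admissible. Now $G_w=G_0$, and we take exactly $n$ records. The law of the covariates does not depend on $w$, so they can be included in the seed and Lemma 2 applied conditionally on them. Expansion (8) holds for the new function, which is $O(s)$. Hence $rE(\|S_i\|^2\mid X_i)=O(L^{-2})$. So (9) and (10) hold, with numerator $\{\operatorname{tr}(HB)\}^2/4$. ∎

For Theorem 3, fix a sequence in $\mathcal U_n$. Write $\tilde O(a)$ for a quantity bounded by $L^ca$. All bounds below are uniform in their indices and hold with probability tending to one. By Assumption 3,

$$\tilde O(h)=o(1),\qquad\tilde O(h^2)=o(r^{-1/2}L^{-1}).\tag{11}$$

We condition on the sizes of the five subfiles. They equal $\{1+o(1)\}n/5$, and given them the subfiles are independent. Put $\bar\theta_j=\sum_l\omega_{jl}E\{\theta(X)\mid X\in Q_{jl}\}$.

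**Lemma 3.** *(i) $\hat\beta-\beta=\tilde O(h)$.*

*(ii) Every retained stratum has $G(Q_{jl})\ge\omega_{jl}/(2L^{p+1})$. Every point of $K$ is within $o(1)$ of a retained cube. Moreover,*
$$\bar\theta_j=\hat\theta_j\{1+\bar x_j^\top(\beta-\hat\beta)\}+\tilde O(h^2).$$

*(iii) Windows exist for $\sqrt L\le k\le\{1-o(1)\}L$. On every window, $\Lambda_0=\{1+o(1)\}k/\rho_*$. The increment of $\Lambda_0$ over each bin lies between $L^{-c}h$ and $L^ch$.*

*Proof.* (i) The number of records in the least squares fit is of order $r_0h$, and $(r_0h)^{-1/2}=o(h)$. Their covariates have a density with respect to $G_0$ that is bounded above and below. Let $\vartheta=(\log\{\Lambda(2)-\Lambda(1)\},\beta)$, and write $F_\vartheta(x)$ for the corresponding regression function. By (1), the bounded residuals $e_i=I(A_i>2)-F_\vartheta(X_i)$ have conditional mean $O(h)$.

The $L^2(G_0)$ distance from $F_\vartheta$ is bounded away from zero outside any fixed ball around $\vartheta$. On compact sets this follows from Assumption 1. Any parameter sequence tending to infinity has a subsequence along which $F$ tends to $0$ or $1/2$ off a hyperplane, whereas $F_\vartheta$ stays away from both values. The regression functions form a bounded VC-subgraph class, so the criterion converges uniformly in the parameter and the distribution (van der Vaart and Wellner, 1996, Section 2.8). Hence a minimizer $\hat\vartheta$ exists and $\hat\vartheta-\vartheta=o(1)$.

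Let $\mathbb P$ denote the average over these records. Then
$$\mathbb P(F_{\hat\vartheta}-F_\vartheta)^2\le2\mathbb P\{e(F_{\hat\vartheta}-F_\vartheta)\}.$$
The left side is at least $c\|\hat\vartheta-\vartheta\|^2$. By a second-order expansion, the right side is $O_P(h)\|\hat\vartheta-\vartheta\|+o_P(\|\hat\vartheta-\vartheta\|^2)$. This proves (i).

(ii) The number of cubes meeting $K$ is $O(L^p)$, and the number of strata meeting $K$ is $\tilde O(1/h)$. By the Chernoff bound, no stratum has $\max\{\sqrt r,2r_0G(Q_{jl})\}$ or more anchors. This gives the first claim.

At most $\tilde O(\sqrt r/h)+O(r_0/L)=o(r_0)$ anchors are discarded. In any fixed finite cover of $K$ by open balls centered in $K$, each ball holds a fraction of the anchors that is bounded away from zero. This gives the second claim.

By (i), $\theta$ oscillates by $\tilde O(h)$ on $Q_{jl}\cap K$. Given $\hat\beta$ and the strata of the anchors, the mean of $\theta(X_i)$ over the retained anchors in $Q_j$ has expectation $\bar\theta_j$ and variance $\tilde O(h^2/r)$. By Chebyshev's inequality and a union bound over cubes, it equals $\bar\theta_j+\tilde O(h^2)$. Expanding this mean around $\hat\beta$ gives the third claim.

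(iii) We use two classical facts on records of a continuous distribution (Resnick, 1987, Chapter 4). The values $-\log P(A>t)$ at $t=t_1,t_2,\dots$ are the points of a unit Poisson process. The number of running maxima among the first $\lfloor e^L\rfloor$ observations is $\{1+o_P(1)\}L$. The subfile has more than $e^L=n/r$ records, so the windows exist.

The $k$th Poisson point is $\{1+o(1)\}k$ for $k\ge\sqrt L$, and the first $\lfloor L\rfloor$ spacings lie in $[L^{-2},2\log L]$. By Lemma 1(i), $-\log P\{\Lambda_0(A)>u\}=\{\rho_*+o(1)\}u$, and the hazard rate of $\Lambda_0(A)$ is bounded above and below for large $u$. This locates the windows. It also shows that $\Lambda_0$ increases over each window by an amount between $c^{-1}L^{-2}$ and $c\log L$. By Lemma 1(iii), $\lambda_0$ varies over a window by a factor of at most $L^c$. The claim for bins follows. ∎

Let $u_k$ be the average of $\Lambda$ over $I_k$, and put $s_k=u_k/L$. The next lemma reduces a quota pass to a linear model.

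**Lemma 4.** *In Step 4 or Step 5, the subfile can be extended by fictitious records arriving after time $1$ so that the following hold. Given the earlier steps, there are independent variables $\Gamma_\Delta\sim\mathrm{Gamma}(q_\Delta,1)$ such that*

$$\tau_\Delta=\{1+o(1)\}\frac{5q_\Delta}{nP(\Delta)},\tag{12}$$

$$v_{jk}=\alpha_j+u_k\{1+\bar x_j^\top(\beta-\hat\beta)\}+e_{jk}/\hat\theta_j+\tilde O(h^2).\tag{13}$$

*Here $\alpha_j$ does not depend on $k$, and $e_{jk}=b^{-1}\sum_\Delta\omega_{jl}\{\log\Gamma_\Delta-\ell(q_\Delta)\}$ has conditional mean zero and variance $\{1+o(1)\}/r_{jk}$.*

*Proof.* The ordered arrival times in a subfile of size $N'$ can be represented as the first $N'$ points of a unit Poisson process, divided by its next point $\Gamma^\circ=\{1+o(1)\}n/5$. Mark all points of the process with independent records. Disjoint cells then receive independent Poisson processes. Thus
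$$\tau_\Delta=\Gamma_\Delta/\{P(\Delta)\Gamma^\circ\}$$
exactly, with independent gamma variables $\Gamma_\Delta$.

Since $\omega_{jl}\ge r^{-1/2}$, we have $r_{jk}\omega_{jl}/b\ge r^{1/10}/2$. There are $\tilde O(h^{-2})$ cells, so the Chernoff bound gives (12). The moments of $e_{jk}$ follow from $E\log\Gamma_\Delta=\ell(q_\Delta)$ and $\operatorname{Var}\log\Gamma_\Delta=\ell'(q_\Delta)\sim1/q_\Delta$.

By (1),
$$P(\Delta)=G(Q_{jl})\,\frac{|I_k|}b\,E\exp\{-\theta(X)\Lambda(A^\circ)-\log\mu(X)\},$$
where $X\sim G(\cdot\mid Q_{jl})$ and $A^\circ$ is independent of $X$ and uniform on the bin. On the cell, $\theta$ and $\Lambda$ oscillate by $\tilde O(h)$, and $\Lambda\le cL$. Also $\log\mu$ is a function of $\theta$ with bounded derivative $-E\{\Lambda(A)\mid\theta\}$. So the exponent oscillates by $\tilde O(h)$.

A random variable $W$ with range of length $a$ satisfies $0\le\log Ee^W-EW\le a^2/8$. Therefore
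$$\log|I_k|-\log P(\Delta)=\alpha_{jl}+E\theta(X)\,E\Lambda(A^\circ)+\tilde O(h^2),$$
where $\alpha_{jl}$ depends on neither the window nor the bin. Averaging with weights $\omega_{jl}/b$ turns the product term into $\bar\theta_ju_k$. The term $\log\Gamma^\circ$ is absorbed in $\alpha_j$. Division by $\hat\theta_j$ and Lemma 3(ii) give (13). ∎

### Proof of Theorem 3

*The budget.* Each selection asks for the earliest unselected arrival in a specified set, which takes one round. There are at most $L^{p+2}$ pairs, and rounding inflates a quota by a factor $1+O(r^{-1/10})$. The number of rounds is thus at most
$$2r_0+L+\{1+O(r^{-1/10})\}(2L^{p+2}r^{9/10}+r_1),$$
which is below $r$ for large $n$.

*The constraint.* In Step 4, Chebyshev's inequality gives $e_{jk}=\tilde O(r^{-9/20})$. So (13) yields $v^0_{jk}=\alpha_j+u_k+\tilde O(h)$. For every array $m$ with zero row and column sums, it follows that

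$$\mathcal M(m):=\frac1L\sum_{j,k}v^0_{jk}m_{jk}\bar x_j^\top=\sum_{j,k}s_km_{jk}\bar x_j^\top+\tilde O(h)\sum_{j,k}\|m_{jk}\|.\tag{14}$$

Choose $x_j\in Q_j\cap K$ for each retained cube. Then $\bar x_j=x_j+o(1)$ and $\hat\theta_j=\theta_0(x_j)+o(1)$.

*Upper bound on $\hat\kappa$.* Fix $\epsilon\in(0,1)$. Let $j(x)$ index a retained cube nearest to $x$, and put $k(s)=\lceil\sqrt L\rceil+\lfloor(1-\epsilon)\rho_*sL\rfloor$. By Lemma 3, uniformly on $D$, the window $I_{k(s)}$ exists, $x_{j(x)}=x+o(1)$, and $s_{k(s)}=(1-\epsilon)s+o(1)$.

By Lemmas 1(i) and 3, every cell of the pair $(j(x),k(s))$ has
$$P(\Delta)\ge\omega_{jl}\,h\,e^{-(1-\epsilon)s\rho(x)L-o(L)}\ge\omega_{jl}\,h\,e^{-(1-\epsilon/2)L}.$$
By (12), its filling time in Step 4 is at most $6r^{-1/10}e^{-\epsilon L/2}$. All these pairs are therefore available.

Push the optimal measure of Theorem 1 forward under $(x,s)\mapsto(j(x),k(s))$, and divide by $1-\epsilon$. Call the resulting array $m'$. The map acts on the two coordinates separately, so $m'$ has zero row and column sums. Its cost in (6) is at most $\kappa/(1-\epsilon)+o(1)$, and $\mathcal M(m')=H+o(1)$ by (14).

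The same construction with $I_p$ in place of $H$ gives an $\mathbb R^p$-valued array $m''$ of bounded cost with $\mathcal M(m'')=I_p+o(1)$. The array
$$m'+\{H-\mathcal M(m')\}\mathcal M(m'')^{-1}m''$$
satisfies the constraints of (6) exactly. Hence (6) is feasible, and $\hat\kappa\le\kappa/(1-\epsilon)+o(1)$. In particular, its solution $m$ has $\sum\|m_{jk}\|=O(1)$.

*Lower bound on $\hat\kappa$.* If $(j,k)$ is available, (12) gives $P(\Delta)\ge e^{-L}\omega_{jl}/b$ for each of its cells. Summing, $P(X\in Q_j,A\in I_k)\ge e^{-L}$. Lemma 1(ii) then gives $s_k\rho(x_j)\le1+o(1)$. For any admissible $\varphi$, (14), the vanishing row and column sums, and the continuity of $\varphi$ give
$$\operatorname{tr}(HB)=\sum_{j,k}\frac{m_{jk}^\top\varphi(x_j,s_k)}{\theta_0(x_j)}+o(1)\le\hat\kappa+o(1).$$
Thus $\hat\kappa\to\kappa$. The allocation in Step 5 gives $\operatorname{tr}\hat\Sigma\le(r/r_1)\hat\kappa^2$. Since $\sum r_{jk}\le r$, the Cauchy–Schwarz inequality gives $\operatorname{tr}\hat\Sigma\ge\hat\kappa^2$. So $\operatorname{tr}\hat\Sigma\to\kappa^2$.

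*The limit law.* A quota in Step 5 is at most $\{1+o(1)\}r^{1/10}$ times the corresponding quota in Step 4. By (12) and availability, all quotas are filled by time $1/2+o(1)$. No fictitious record is used.

Insert (13) in the definition of $\tilde\psi$. The terms $\alpha_j$ and $u_k$ cancel because the row and column sums vanish. By (14), $\sum s_km_{jk}\bar x_j^\top=H+\tilde O(h)$. With Lemma 3(i) and (11), this gives

$$\sqrt rL(\tilde\psi-H\beta)=\sqrt r\sum_{j,k}m_{jk}e_{jk}/\hat\theta_j+o_P(1).$$

Given Steps 1–4, the leading term is a sum over cells of independent centered vectors, with covariance $\hat\Sigma+o(1)$. For fixed $(j,l,k)$ the $b$ summands are identically distributed, so each has second moment $O(1/b)$. The kurtosis of the logarithm of a $\mathrm{Gamma}(q,1)$ variable is bounded for $q\ge1$. Hence the fourth moments sum to $O(1/b)$, and Lyapunov's theorem completes the proof. ∎

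### Proof of Corollary 1

The truncated loss is a bounded Lipschitz function. By Theorem 3, the risk of Algorithm 1 is at most $\kappa^2+o(1)$ along every sequence in $\mathcal U_n$, and hence uniformly over $\mathcal U_n$. The algorithm is also available to an informed analyst. Theorem 2 gives the lower bounds. ∎

### Proof of Theorem 4

Write $[x,s]$ for a unit point mass. The measures below are supported on closed rectangular paths, as in the theory of approximation by sums of univariate functions (Diliberto and Straus, 1951).

(a) Put $s^*=1/\{\max(1,e^{\beta_0})-\gamma\}$. The measure $([1,s^*]-[1,0]-[0,s^*]+[0,0])/s^*$ is feasible in (5), with cost $2(1+e^{-\beta_0})/s^*$.

For the reverse inequality, let $B$ equal this cost. Take $g(0)=0$, $g(1)=-(1+e^{-\beta_0})$, and $\eta(s)=1-2s/s^*$ for $s\le s^*$. Then $\varphi(1,s)=-\varphi(0,s)=2s/s^*-1$ on $[0,s^*]$. For $s>s^*$ at most one value of $x$ remains in $D$, and we continue $\eta$ so that $\varphi$ is constant there. This $\varphi$ is admissible.

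(b) Here $\theta_0=1$ and $D=K\times[0,s^*]$, with $s^*=1/(1-\gamma)$. Admissibility implies $\|s^*B^\top x+\eta(s^*)-\eta(0)\|\le2$, so $(s^*/2)B^\top K$ lies in a unit ball. Conversely, suppose $\|B_1^\top x-z\|\le1$ on $K$. Then $(2s/s^*-1)(B_1^\top x-z)$ is admissible, with $B=2B_1/s^*$.

(c) For a unit vector $z\in\mathbb R^d$, take
$$\varphi(x,s)=z\,[1+2e\,\theta_0(x)s\log\{\theta_0(x)s\}].$$
This has the form (3), with $B=2e\beta_0z^\top$, $\eta(s)=2ez\,s\log s$ and $g=z/\theta_0$. It is admissible because $\theta_0(x)s\in[0,1]$ on $D$ and $y\log y\in[-1/e,0]$ for $y\in[0,1]$. Maximizing over $z$ gives $\kappa\ge2e\|H\beta_0\|$.

For the upper bound, take $x_j=x_0+j/\beta_0\in K$ and $s_j=1/\theta_0(x_j)=s_0e^{-j}$ for $0\le j\le J$, and set $s_{J+1}=0$. The measure
$$m=\sum_{j=1}^J\big([x_j,s_j]-[x_j,s_{j+1}]\big)-[x_0,s_1]+[x_0,0]$$
is supported on $D$ and has vanishing marginals. It has $\int sx\,dm=\beta_0^{-1}\sum_{j=1}^Js_j$ and cost $2\sum_{j=0}^Js_j$. Dividing $m$ by $\int sx\,dm$ and applying Theorem 1 gives the bound. ∎

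### Proof of Corollary 2

Take $\beta_w=\beta_0+H^\top w/\sqrt r$ with $\|w\|\le1$, and keep the baseline and the covariate distribution fixed. The score of a record is $HX\{\delta-\theta_w(X)\Lambda_0(Y)\}/\sqrt r$, whose norm is at most $c/\sqrt r$. Lemma 2, applied conditionally on the covariates, gives $E_w\|S^*\|^2\le2c^2$. The argument leading to (10), with $B=H^\top$, $R=1$ and $\sqrt r$ in place of $\sqrt rL$, completes the proof. ∎
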